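\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{assumption}{Assumption}[section]
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\BB}{\mathbb{B}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\overline{\mathcal{A}}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\dS}{\mathrm{d}_{\mathcal S}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\hF}{\widehat F}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\inner}[2]{\langle #1,#2\rangle}

\title{\bf Global Convergence of Mean-Field Proximal Policy Optimization: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
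\maketitle

\begin{abstract}
Mean-field proximal policy optimization (MF-PPO) trains a permutation-invariant neural actor and critic for a large team of interchangeable agents. Li et al.\ (2021) state that $K$ rounds give an optimality gap of $\cO(K^{-1/2})$, using $K^3$ agents, width $K^6$ and $K^3$ inner steps. We give a short proof of this guarantee from one linearization estimate, one descent inequality and one identity for the KL divergence. The printed statement needs corrections. Its error terms must be defined as in the revised analysis of neural PPO by Liu et al., and the actor's inner loop should use a warm start or a constant step size. With either choice we obtain all the stated exponents. For an actor restarted with step size $T^{-1/2}$, as in the original appendix, we prove the guarantee with $T=\Omega(K^6)$ inner steps and show by an example that $K^3$ steps do not suffice.
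\end{abstract}

\section{Introduction}

In cooperative multi-agent reinforcement learning, a team learns to maximize a shared reward over a joint state space that is exponential in the size of the team. If the agents are interchangeable, one can describe the system by the state of one agent and the distribution of the others. \citet{li} build the MF-PPO algorithm on this description. Their main theorem says that, with two-layer ReLU networks, it approaches the optimal value at the rate $K^{-1/2}$.

Their proof extends the analysis of neural PPO by \citet{liu}, which is the closest earlier work. It introduces a projected fixed point of the linearized update and compares several kinds of semi-gradient through five auxiliary lemmas. It then imports an error propagation lemma from \citet{liu}. In the imported form, mean-squared errors stand where their square roots should. The revised version of \citet{liu} has the square roots, and asks for $K^6$ inner steps and width $K^{18}$. Repairing the existing proof in this way therefore loses the stated exponents.

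We compare the actual iterates with a parameter known in advance. For the critic this is the parameter of the true Q-function. For the actor it is a weighted average of the previous actor and the new critic. Expanding one squared distance then handles both loops, with no fixed point argument and no bias or variance bounds for semi-gradients. The actor's residual contains no reward or transition noise, so its second-order term can be absorbed, and this recovers the exponents. In the outer loop we pair the actor's error with the policy it produces, which removes one of the two error terms of earlier analyses.

The individual tools are known. Counting changed ReLU gates follows \citet{cai} and \citet{liu}. Direct comparison with a reference parameter is used by \citet{ji}, and for temporal-difference (TD) learning by \citet{cayci}. The use of stationarity in TD comes from \citet{tvr} and \citet{bhandari}. Absorbing the squared residual is the Widrow--Hoff argument of \citet{cesa}. The three-point identity is due to \citet{chen}, and \citet{alfano} apply it to the fitted policy. \citet{li} already use the fact that the actor's linearized target lies in the linearized class. Our contribution is the short route through these tools, the resulting bound for the actor, and the example in Section~\ref{sec:example}.

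\textbf{Notations}. We write $|\cdot|$ for the Euclidean norm, and $\norm{X}=(\EE|X|^2)^{1/2}$ for a random scalar or vector $X$. For a function $f$ and a distribution $\rho$, we write $\norm{f}_\rho=(\int f^2\,\mathrm d\rho)^{1/2}$. For a function $f$ and a distribution $\pi$ on actions, $\inner f\pi=\sum_af(a)\pi(a)$.

\section{Problem Setup}

A mean-field state is a pair $\xi=(s,\dS)$, where $s$ is a point of a measurable space $\cS$ and $\dS$ is a distribution on $\cS$. The action set $\cA$ is finite. A state-action pair $y=(\xi,a)$ earns a reward with $|r(y)|\le\overline r$ and moves to $\xi'\sim P(\cdot|y)$. For a discount factor $\gamma\in(0,1)$, the value functions of a policy $\pi$ are the bounded solutions of
\begin{equation}\label{eq:bellman}
Q^\pi(y)=(1-\gamma)r(y)+\gamma\,\EE_{\xi'\sim P(\cdot|y)}V^\pi(\xi'),\qquad V^\pi(\xi)=\inner{Q^\pi(\xi,\cdot)}{\pi(\cdot|\xi)}.
\end{equation}
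As in \citet{li}, each policy considered has a stationary state distribution. Let $\pi^*$ be an optimal policy and $\nu^*$ its stationary distribution. The objective is $\cL(\pi)=\EE_{\nu^*}V^\pi$.

\section{Mean-field Proximal Policy Optimization}

$\bullet$ \textbf{Permutation-invariant Actor and Critic}. Each triple $(s,s',a)$ is encoded as a vector $x\in\RR^d$ with $|x|\le1$, where $d\ge3$. Both networks have width $m$ and share one initialization, consisting of independent uniform signs $u_j$ and weights $w_j\sim\mathcal N(0,I_d/d)$. For $\beta\in\RR^{md}$, let
\[
f_\beta(x)=\frac1{\sqrt m}\sum_{j=1}^mu_j(\beta_j^\top x)_+,\qquad
\nabla f_\beta(x)=\frac1{\sqrt m}\big(u_j\mathbf 1\{\beta_j^\top x>0\}\,x\big)_{j\le m},\qquad
f^0_\beta(x)=\inner{\nabla f_w(x)}\beta .
\]
Thus $|\nabla f_\beta|\le1$, and $f_\beta$ and $f^0_\beta$ are $1$-Lipschitz in $\beta$ and agree at $\beta=w$. We write $F_\beta(y)$, $\nabla F_\beta(y)$ and $F^0_\beta(y)$ for the means of these three quantities over $s'\sim\dS$. A hat denotes the empirical mean over $N$ agents drawn independently from $\dS$.

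The actor $\alpha$ and the critic $\theta$ lie in balls around $w$ of radii $R_A$ and $R_Q$. We take $R:=R_A\ge\max\{R_Q,1\}$, so both lie in $\BB=\{\beta:|\beta-w|\le R\}$. Given $\upsilon>0$, set $\alpha_0=w$ and
\[
\lambda=\frac1{\upsilon\sqrt K},\qquad \pi_k(a|\xi)\propto\exp\{\lambda kF_{\alpha_k}(\xi,a)\}.
\]
In the notation of \citet{li}, $\upsilon_k^{-1}=\lambda$ and $\tau_{k+1}^{-1}=\lambda(k+1)$. Let $\nu_k$ be the stationary distribution of $\pi_k$, and put $\sigma_k=\nu_k\pi_k$ and $\tilde\sigma_k=\nu_k\pi_0$.

Round $k=0,\dots,K-1$ runs two loops. Each draws fresh samples at every step and has the form
\begin{equation}\label{eq:loop}
\beta_{t+1}=\Pi\big(\beta_t-\eta\,\delta_t\nabla\hF_{\beta_t}(y_t)\big),\qquad\text{with output }\ \overline\beta=\frac1T\sum_{t=0}^{T-1}\beta_t,
\end{equation}
where $\Pi$ projects onto the relevant ball.

$\bullet$ \textbf{Policy Evaluation}. The first loop outputs $\theta_k$. It starts at $w$ and uses $\eta=T^{-1/2}$. It draws $y_t\sim\sigma_k$ and the next state-action pair $y_t'$ under $\pi_k$, and sets
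\[
\delta_t=\hF_{\beta_t}(y_t)-(1-\gamma)r(y_t)-\gamma\hF_{\beta_t}(y_t').
\]

$\bullet$ \textbf{Policy Improvement}. The second loop outputs $\alpha_{k+1}$. It uses a step size $\eta=\eta_A\le1$, draws $y_t\sim\tilde\sigma_k$, and sets
\[
\delta_t=\hF_{\beta_t}(y_t)-\frac{\hF_{\theta_k}(y_t)+k\hF_{\alpha_k}(y_t)}{k+1}.
\]
It begins at $\alpha_k$ (a \emph{warm start}) or at $w$ (a \emph{restart}). Algorithm~1 of \citet{li} lists the step size as an input. The subroutine in their appendix restarts and takes $\eta_A=T^{-1/2}$.

\section{Global Convergence of MF-PPO}\label{sec:theory}

We use weaker forms of the two assumptions of \citet{li}.

\begin{assumption}\label{as:rich}
There is an event $\cE$ of probability at least $1/2$, determined by the initialization, on which every policy $\pi$ induced by an actor has $Q^\pi=F^0_\theta$ for some $\theta$ with $|\theta-w|\le R_Q$.
\end{assumption}

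\begin{assumption}\label{as:mild}
There is $c>0$ such that in every round, for $y\sim\sigma_k$ or $y\sim\tilde\sigma_k$ and for $s'\sim\dS$, the input satisfies $\PP(|z^\top x|\le t)\le ct/|z|$ for all $z\ne0$ and $t>0$.
\end{assumption}

Expectations are over the initialization and the samples, conditional on $\cE$. The original assumptions take $\PP(\cE)=1$ and impose the bound of Assumption~\ref{as:mild} at every single state. We weaken them so that the theorem is not vacuous. Indeed, $\PP(\cE)=1$ would force the unbounded random variable $F_w(y)$ to satisfy $|F_w(y)|\le\overline r+R$. Also, if $x$ is the concatenation $(s,s',a)$, the statewise bound fails for any nonzero $z=(z_1,0,z_3)$ orthogonal to $(s,0,a)$.

Define the evaluation and improvement errors by
\[
\epsilon_k=\norm{F_{\theta_k}-Q^{\pi_k}}_{\sigma_k},\qquad
\epsilon'_{k+1}=\norm{e_{k+1}}_{\tilde\sigma_k},\quad\text{where }e_{k+1}=F_{\alpha_{k+1}}-\frac{F_{\theta_k}+kF_{\alpha_k}}{k+1},
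\]
and the concentrability coefficients by
\[
\psi_k^*=\Big\lVert\frac{\mathrm d(\nu^*\pi^*-\nu^*\pi_k)}{\mathrm d\sigma_k}\Big\rVert_{\sigma_k},\qquad
\phi_{k+1}^*=\Big\lVert\frac{\mathrm d(\nu^*\pi^*-\nu^*\pi_{k+1})}{\mathrm d\tilde\sigma_k}\Big\rVert_{\tilde\sigma_k}.
\]
Finally, let
\[
\varepsilon_k=\lambda(k+1)\,\epsilon'_{k+1}\phi^*_{k+1}+\lambda\,\epsilon_k\psi_k^*,\qquad
M=\EE_{\xi\sim\nu^*}\max_aF_w(\xi,a)^2+2R^2,
\]
with $\varepsilon_k=\infty$ if either density is undefined or not square integrable.

\begin{theorem}[Global Convergence of MF-PPO]\label{thm:main}
Let $Z=\sum_{k=0}^{K-1}\varepsilon_k$. Every run of MF-PPO satisfies
\begin{equation}\label{eq:main}
\min_{0\le k\le K}\{\cL(\pi^*)-\cL(\pi_k)\}\le\frac{\upsilon^2(\log|\cA|+Z)+M}{(1-\gamma)\upsilon\sqrt K}.
\end{equation}
Suppose that Assumptions \ref{as:rich} and \ref{as:mild} hold, that $\norm{\phi^*_{k+1}},\norm{\psi^*_k}\le\Phi$ for all $k<K$, and that
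\[
N=\Omega(K^3R^4),\qquad m=\Omega(K^6R^{10}),\qquad T=\Omega(K^3R^4).
\]
Then $\EE Z=\cO(\Phi/\upsilon)$, which is $\cO(1)$ for fixed $\Phi$ and $\upsilon$, in each of the following cases:
\begin{itemize}
\item[(a)] the actor is warm-started and $\eta_A=T^{-1/2}$;
\item[(b)] the actor is restarted and $\eta_A=1$;
\item[(c)] the actor is restarted, $\eta_A=T^{-1/2}$ and $T=\Omega(K^6R^4)$.
\end{itemize}
The constant in $\cO(\Phi/\upsilon)$ depends only on $\gamma$, $c$, $\overline r$ and the constants in $\Omega(\cdot)$.
\end{theorem}

Inequality \eqref{eq:main} has the constants of \citet{li}, and the conditions on $N,m,T$ in cases (a) and (b) follow from theirs. Their second error term $\varepsilon'_k$ and their requirement $m=\Omega(K^4R^{10}|\cA|^2)$ are not needed. Their proof also uses unit-ball inputs, averaged outputs, $R_A\ge\max\{R_Q,1\}$ and bounded coefficients, sums from $k=0$, and bounds the errors in expectation. We have only made these conventions explicit.

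There are three substantive corrections to the printed statement.
\begin{enumerate}
\item The errors $\epsilon_k$ and $\epsilon'_{k+1}$ are root-mean-square errors. With mean squares the inequality is false (Section~\ref{sec:example}).
\item Case (c) has a larger $T$. With $T$ of order $K^3$ its conclusion is false (Section~\ref{sec:example}).
\item The coefficient $\phi^*$ includes the ratio $\mathrm d\nu^*/\mathrm d\nu_k$, which enters because the actor is fitted under $\nu_k$ and judged under $\nu^*$. The printed coefficient omits this ratio, and we make no claim for it when $\nu_k\ne\nu^*$.
\end{enumerate}
The first and third corrections also appear in the revised version of \citet{liu}.

\textbf{\textit{Proof of Theorem \ref{thm:main}.}} We begin with the two inner loops, whose bounds are proved in Appendix~\ref{app:theory}. Width and population size enter only through
\[
\omega=\sqrt{3c}\,R^{3/2}m^{-1/4}+4RN^{-1/2}.
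\]

\begin{lemma}[Policy Evaluation]\label{lem:eval}
Under Assumptions \ref{as:rich} and \ref{as:mild}, $\norm{\epsilon_k}^2=\cO(R^2T^{-1/2}+R\omega+\omega^2)$.
\end{lemma}

\begin{lemma}[Policy Improvement]\label{lem:improve}
Under the same assumptions, $\norm{\epsilon'_{k+1}}\le R_k/\sqrt{\eta_AT}+12\omega$, where $R_k=2R/(k+1)$ for a warm start and $R_k=R$ for a restart.
\end{lemma}

The next lemma describes one outer round in terms of $H_k=\EE_{\nu^*}\KL(\pi^*\|\pi_k)$.

\begin{lemma}[Error Propagation]\label{lem:outer}
$\lambda(1-\gamma)\{\cL(\pi^*)-\cL(\pi_k)\}\le H_k-H_{k+1}+\varepsilon_k+\lambda^2M$.
\end{lemma}

\begin{proof}
By \eqref{eq:bellman} and the stationarity of $\nu^*$, every policy $\pi$ satisfies
\[
\EE_{\nu^*}\inner{Q^\pi}{\pi^*-\pi}=(1-\gamma)\{\EE_{\nu^*\pi^*}r-\cL(\pi)\}.
\]
Taking $\pi=\pi^*$ shows that $\EE_{\nu^*\pi^*}r=\cL(\pi^*)$. This is the performance difference identity \citep{kakade}.

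Fix a state. We have $\pi_{k+1}\propto\pi_k\exp(h)$ with $h=\lambda F_{\theta_k}+\lambda(k+1)e_{k+1}$. Since $h$ differs from $\log(\pi_{k+1}/\pi_k)$ by a constant,
\[
\inner h{\pi^*-\pi_{k+1}}=\KL(\pi^*\|\pi_k)-\KL(\pi^*\|\pi_{k+1})-\KL(\pi_{k+1}\|\pi_k).
\]
Substituting the definition of $h$ gives the identity
\begin{align*}
\lambda\inner{Q^{\pi_k}}{\pi^*-\pi_k}={}&\KL(\pi^*\|\pi_k)-\KL(\pi^*\|\pi_{k+1})\\
&+\lambda\inner{Q^{\pi_k}-F_{\theta_k}}{\pi^*-\pi_k}-\lambda(k+1)\inner{e_{k+1}}{\pi^*-\pi_{k+1}}\\
&+\lambda\inner{F_{\theta_k}}{\pi_{k+1}-\pi_k}-\KL(\pi_{k+1}\|\pi_k).
\end{align*}
Now average over $\nu^*$. By Cauchy--Schwarz under $\sigma_k$ and $\tilde\sigma_k$, the second line contributes at most $\varepsilon_k$. By Pinsker's inequality, the third line is at most $\frac12\lambda^2\max_aF_{\theta_k}^2\le\lambda^2(\max_aF_w^2+R^2)$, so it contributes at most $\lambda^2M$.
\end{proof}

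Sum Lemma~\ref{lem:outer} over $k<K$. Since $H_0\le\log|\cA|$, $H_K\ge0$ and $\lambda^2K=\upsilon^{-2}$, we obtain \eqref{eq:main}.

The conditions on $m$ and $N$ give $\omega=\cO(K^{-3/2}/R)$, so Lemma~\ref{lem:eval} gives $\norm{\epsilon_k}=\cO(K^{-3/4})$. In cases (a), (b) and (c), the quantity $(k+1)R_k/\sqrt{\eta_AT}$ is at most $2RT^{-1/4}$, $KRT^{-1/2}$ and $KRT^{-1/4}$, respectively. In each case Lemma~\ref{lem:improve} gives $(k+1)\norm{\epsilon'_{k+1}}=\cO(K^{-1/2})$. By Cauchy--Schwarz,
\[
\EE Z\le\lambda\Phi\sum_{k<K}\big\{(k+1)\norm{\epsilon'_{k+1}}+\norm{\epsilon_k}\big\}=\cO(\lambda\Phi\sqrt K)=\cO(\Phi/\upsilon).
\]
This proves the theorem.\qed

\section{A Counterexample}\label{sec:example}

This section justifies the first two corrections and is not used in the proof of Theorem~\ref{thm:main}. A restarted actor with a small step size loses a fraction of what it has learned in every round. In the example below that fraction is of order $K^{-1/2}$, so the actor effectively remembers only its last $\sqrt K$ critics.

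\begin{proposition}\label{prop:example}
Let $d=3$, $|\cA|=2$, $\gamma=1/2$, $\upsilon=1$ and $R_A=R_Q=8$. Fix any $C,G>0$, set $T=\lceil CK^3\rceil$, and restart the actor with $\eta_A=T^{-1/2}$. For every large $K$ there is a mean-field MDP with one mean-field state such that the following holds for all large $m$ and $N$. Assumptions \ref{as:rich} and \ref{as:mild} hold with $c=2$ and $\overline r=1$, we have $M\le132$ on $\cE$, and we may take $\Phi=21$. Yet, with probability at least $1/2$ given $\cE$,
\[
\min_{0\le k\le K}\{\cL(\pi^*)-\cL(\pi_k)\}\ge G/\sqrt K.
\]
\end{proposition}

The proof is in Appendix~\ref{app:example}. The encoding used there is not a concatenation, and it satisfies even the statewise form of Assumption~\ref{as:mild}.

Since $G$ is arbitrary and all other constants are fixed, $T$ of order $K^3$ does not suffice in case (c). The example also rules out the inequality with mean squares. There is only one state, so the printed $\phi^*$ agrees with ours. For large $m$ and $N$, Lemmas \ref{lem:eval} and \ref{lem:improve} bound both mean-squared errors by $\cO(K^{-3/2})$. Inserting these in $\varepsilon_k$, and in the printed extra term $\varepsilon_k'=|\cA|\lambda^2(k+1)^2(\epsilon'_{k+1})^2$, would bound the expected gap by $\cO(K^{-1/2})$ with a constant independent of $G$.

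\section{Conclusion}

The convergence of MF-PPO follows from comparing each inner loop with a known parameter and applying the three-point identity to the fitted policy. With corrected error terms, the population size, width and number of steps stated by \citet{li} suffice for a warm-started or constant-step actor. For a restarted actor with step size $T^{-1/2}$, order $K^3$ steps are too few and order $K^6$ are enough. We have not determined the best exponent for that variant.

\appendix
\section{Proofs in Section \ref{sec:theory}}\label{app:theory}

\subsection{Linearization at Initialization}

Let $B=\sup_{|x|\le1}|f_w(x)|$, so that $|f_\beta|,|f^0_\beta|\le B+R$ for $\beta\in\BB$. The contraction principle \citep[Theorem 4.12]{lt} gives, for any bounded set of vectors $t\in\RR^m$,
\[
\EE_u\sup_t\Big|\sum_ju_j(t_j)_+\Big|^2\le4\,\EE_u\sup_t\Big|\sum_ju_jt_j\Big|^2.
\]
Before conditioning on $\cE$, we therefore have $\EE B^2\le\frac4m\EE|\sum_ju_jw_j|^2=4$. We also have $\EE|w_j|^{-2}=d/(d-2)\le3$. Conditioning at most doubles these expectations, so $\norm B\le3$ and $\EE|w_j|^{-2}\le6$.

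\begin{lemma}\label{lem:lin}
Let $\beta\in\BB$ be determined by the past. Given the past, let $y$ have law $\sigma_k$ or $\tilde\sigma_k$, with a fresh sample of $N$ agents. Then each of
\[
\norm{F_\beta(y)-F^0_\beta(y)},\qquad\norm{\hF_\beta(y)-F^0_\beta(y)},\qquad R\,\norm{\nabla\hF_\beta(y)-\nabla F_w(y)}
\]
is at most $\omega$.
\end{lemma}

\begin{proof}
Call neuron $j$ flipped at $x$ if $\mathbf 1\{\beta_j^\top x>0\}\ne\mathbf 1\{w_j^\top x>0\}$, and let $J(x)$ be the fraction of flipped neurons. For a flipped neuron, both $|\beta_j^\top x|$ and $|w_j^\top x|$ are at most $|\beta_j-w_j|$. Hence
\[
|\nabla f_\beta-\nabla f_w|\le\sqrt J,\qquad|f_\beta-f^0_\beta|\le\frac1{\sqrt m}\sum_{j\text{ flipped}}|\beta_j-w_j|\le R\sqrt J.
\]
By Assumption~\ref{as:mild} and Cauchy--Schwarz,
\[
\EE J\le\frac cm\,\EE\sum_j\frac{|\beta_j-w_j|}{|w_j|}\le\frac{cR\sqrt{6m}}m\le\frac{3cR}{\sqrt m}.
\]
By Jensen's inequality, $\norm{F_\beta-F^0_\beta}$, $\norm{\hF_\beta-\hF^0_\beta}$ and $R\norm{\nabla\hF_\beta-\nabla\hF_w}$ are then at most $\sqrt{3c}R^{3/2}m^{-1/4}$. Finally, the variance formula for a mean of $N$ conditionally independent terms gives $\norm{\hF^0_\beta-F^0_\beta}\le\norm{B+R}/\sqrt N\le4R/\sqrt N$ and $\norm{\nabla\hF_w-\nabla F_w}\le1/\sqrt N$.
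\end{proof}

\subsection{Policy Evaluation and Policy Improvement}

Consider either loop \eqref{eq:loop}, and let $\beta_*$ be a point of its ball that is determined before the loop starts. Put
\[
D_t=F^0_{\beta_t}(y_t)-F^0_{\beta_*}(y_t)=\inner{\nabla F_w(y_t)}{\beta_t-\beta_*},\qquad
A^2=\frac1T\sum_{t<T}\norm{D_t}^2,\qquad\Delta^2=\frac1T\sum_{t<T}\norm{\delta_t}^2.
\]
Projection does not increase the distance to $\beta_*$, and $|\nabla\hF_{\beta_t}|\le1$, so
\[
|\beta_{t+1}-\beta_*|^2\le|\beta_t-\beta_*|^2-2\eta\,\delta_t\inner{\nabla\hF_{\beta_t}(y_t)}{\beta_t-\beta_*}+\eta^2\delta_t^2.
\]
By Lemma~\ref{lem:lin} and $|\beta_t-\beta_*|\le2R$, the inner product is within $2\omega$ of $D_t$ in the norm $\norm\cdot$. Taking expectations and summing over $t$ gives
\begin{equation}\label{eq:descent}
\frac1T\sum_{t<T}\EE[\delta_tD_t]\le\frac{\norm{\beta_0-\beta_*}^2}{2\eta T}+2\omega\Delta+\frac\eta2\Delta^2.
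\end{equation}
Let $y$ be a further fresh sample from the loop's distribution. Replacing $y_t$ by $y$ does not change the law of $D_t$. Since $F^0_\beta$ is linear in $\beta$, Jensen's inequality and Lemma~\ref{lem:lin} give
\begin{equation}\label{eq:output}
\norm{F_{\overline\beta}(y)-F^0_{\beta_*}(y)}\le A+\omega.
\end{equation}

\begin{proof}[Proof of Lemma \ref{lem:eval}]
Let $\beta_*$ be the point closest to $w$ with $F^0_{\beta_*}=Q^{\pi_k}$. It lies in the critic's ball by Assumption~\ref{as:rich}. Define $D_t'$ like $D_t$, with $y_t'$ in place of $y_t$. By stationarity, $y_t'$ has law $\sigma_k$ given the history before step $t$, so $\norm{D_t'}=\norm{D_t}$.

Replacing both occurrences of $\hF$ in $\delta_t$ by $F^0$ changes $\EE[\delta_tD_t]$ by at most $2\omega\cdot2R$. By \eqref{eq:bellman}, $(1-\gamma)r(y_t)$ is the conditional mean of $F^0_{\beta_*}(y_t)-\gamma F^0_{\beta_*}(y_t')$ given $y_t$ and the past. Therefore
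\[
\EE[\delta_tD_t]\ge\EE[(D_t-\gamma D_t')D_t]-4R\omega\ge(1-\gamma)\norm{D_t}^2-4R\omega.
\]
Moreover $|\delta_t|\le2(B+R)+\overline r$, so $\Delta\le8R+\overline r$. With $\eta=T^{-1/2}$, inequality \eqref{eq:descent} gives $(1-\gamma)A^2=\cO(R^2T^{-1/2}+R\omega)$. By \eqref{eq:output}, $\norm{\epsilon_k}\le A+\omega$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:improve}]
Let $\beta_*=(\theta_k+k\alpha_k)/(k+1)$. Then $\beta_*\in\BB$ and $|\beta_0-\beta_*|\le R_k$. Linearity of $F^0$ and Lemma~\ref{lem:lin} give $\norm{\delta_t-D_t}\le2\omega$. Hence $A\le\Delta+2\omega$, and the left side of \eqref{eq:descent} is at least $\Delta^2-2\omega\Delta$. As $\eta_A\le1$, we can absorb the last term of \eqref{eq:descent}:
\[
\Delta^2\le\frac{R_k^2}{\eta_AT}+8\omega\Delta,\qquad\text{so}\qquad\Delta\le\frac{R_k}{\sqrt{\eta_AT}}+8\omega.
\]
By Lemma~\ref{lem:lin}, the target $(F_{\theta_k}(y)+kF_{\alpha_k}(y))/(k+1)$ is within $\omega$ of $F^0_{\beta_*}(y)$ in the norm $\norm\cdot$. Thus \eqref{eq:output} gives $\norm{\epsilon'_{k+1}}\le A+2\omega\le\Delta+4\omega$.
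\end{proof}

\section{Proofs in Section \ref{sec:example}}\label{app:example}

\begin{proof}[Proof of Proposition \ref{prop:example}]
Fix a positive even integer $n\ge203G$. In this proof, constants in $\cO(\cdot)$ may depend on $n$ and $C$, while $o(1)$ refers to $m,N\to\infty$ with $K$ fixed. Expectations are unconditional until the last step. Lemma~\ref{lem:lin} still applies, because its proof does not use realizability.

\textbf{The MDP}. Let $P_n$ be the Legendre polynomial of degree $n$, so that $|P_n|\le1$ on $[-1,1]$. For $z\in\RR^3$ let $p(z)=|z|P_n(z_1/|z|)$. For $x$ uniform on the unit sphere, we use the following facts about spherical harmonics \citep[Chapters 2 and 3]{atkinson}:
\[
\EE p(x)=0,\qquad\rho^2:=\EE|\nabla p(x)|^2=(1+n+n^2)\,\EE p(x)^2,\qquad\EE[(z^\top x)_+\,p(x)]=\chi\,p(z).
\]
The last is the Funk--Hecke formula, with $\chi=\frac12\int_0^1tP_n(t)\,\mathrm dt=-P_n(0)/\{2(n-1)(n+2)\}\ne0$.

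Put $\kappa=n/\sqrt K$, and take $K$ so large that $\kappa\le\min\{1,|\chi|\rho\}$. There is one mean-field state, with $\dS$ uniform on $\cS=[0,1]$. The actions are $a=\pm1$ and the reward is $a\kappa$. Choose the encoding so that, under action $a$, the input has density $1+a\kappa p(x)/(\chi\rho)$ with respect to the uniform law on the sphere. This density lies in $[0,2]$, and $z^\top x/|z|$ is uniform on $[-1,1]$ under the uniform law. So Assumption~\ref{as:mild} holds with $c=2$. Moreover,
\[
F_\beta(a)=\frac1{\sqrt m}\sum_ju_j\Big(\frac{|\beta_j|}4+a\kappa\frac{p(\beta_j)}\rho\Big),\qquad\nabla F_w(a)=g+a\kappa v,
\]
where $g_j=u_jw_j/(4\sqrt m|w_j|)$ and $v_j=u_j\nabla p(w_j)/(\rho\sqrt m)$. We have $|g|=1/4$ and $|v|\le\Lambda:=\sup|\nabla p|/\rho$. By the law of large numbers and the identity $\inner z{\nabla p(z)}=p(z)$, we have $|v|\to1$ and $\inner gv\to0$ in probability.

\textbf{Realizability}. The second moments of $\inner gw$ and $\inner vw$ are $1/16$ and $1/(1+n+n^2)$. So with probability at least $11/16$,
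\begin{equation}\label{eq:init}
|\inner gw|\le1,\qquad|\inner vw|\le2/n.
\end{equation}
Every Q-function has the form $Q^\pi(a)=\mu+a\kappa/2$ with $|\mu|\le1/2$. It equals $F^0_\theta$ when
\[
\inner g{\theta-w}=\mu-\inner gw,\qquad\inner v{\theta-w}=\tfrac12-\inner vw.
\]
Under \eqref{eq:init}, both right sides are at most $3/2$ in absolute value. The Gram matrix of $(g,v)$ tends to $\mathrm{diag}(1/16,1)$, and $6^2+(3/2)^2<8^2$. Hence, outside an event of probability $o(1)$, all these systems have solutions with $|\theta-w|\le8$. Let $\cE$ be the event that they do and that \eqref{eq:init} holds. Then Assumption~\ref{as:rich} holds, and $M\le2^2+2\cdot8^2=132$ on $\cE$.

\textbf{One actor loop}. Let $b(\beta)=\inner v{\beta-w}$, $\eta=T^{-1/2}$, $q=\eta\kappa^2$ and $\beta_*=(\theta_k+k\alpha_k)/(k+1)$. The sampled action $a_t$ is a uniform sign independent of the past. Lemma~\ref{lem:lin} gives
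\[
\delta_t=U_t+a_t\kappa\{b(\beta_t)-b(\beta_*)\}+o(1),\qquad\inner v{\nabla\hF_{\beta_t}(a_t)}=a_t\kappa+o(1),
\]
where $U_t=\inner g{\beta_t-\beta_*}$ satisfies $|U_t|\le4$. The errors tend to zero in probability. They are uniformly bounded, since $|\delta_t|\le2R$ and $|v|\le\Lambda$, so they also tend to zero in $L^4$. Projection multiplies $\beta-w$ by a number in $[0,1]$. Therefore
\[
|b(\beta_{t+1})|\le|(1-q)b(\beta_t)+q\,b(\beta_*)-a_t\eta\kappa U_t|+o(1).
\]
Write $\norm X_4=(\EE X^4)^{1/4}$. For a uniform sign $a$ independent of $(X,Y)$, expansion gives $\EE(X+aY)^4\le\EE(X^2+3Y^2)^2$. This yields Bonami's two-point inequality $\norm{X+aY}_4^2\le\norm X_4^2+3\norm Y_4^2$. Together with the convexity of $\norm\cdot_4^2$, it gives
\[
\norm{b(\beta_{t+1})}_4^2\le(1-q)\norm{b(\beta_t)}_4^2+q\big(\norm{b(\beta_*)}_4^2+48\eta\big)+o(1).
\]
The restart means that $b(\beta_0)=0$. Solving the recursion and averaging over $t<T$, we get
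\begin{equation}\label{eq:forget}
\norm{b(\alpha_{k+1})}_4^2\le(1-\zeta)\norm{b(\beta_*)}_4^2+48\eta+o(1),\qquad\zeta=\frac{1-(1-q)^T}{qT}.
\end{equation}
Since $qT=n^2\sqrt T/K$ has order $\sqrt K$, we have $1/\zeta=\cO(\sqrt K)$.

\textbf{All rounds}. Let $W=\max_{k\le K}k\norm{b(\alpha_k)}_4$. Since $|b(\theta_k)|\le8\Lambda$, multiplying \eqref{eq:forget} by $(k+1)^2$ gives
\[
W^2\le(1-\zeta)(W+8\Lambda)^2+48\eta K^2+o(1).
\]
Thus $\zeta W^2\le16\Lambda W+\cO(\sqrt K)$, and so $W=\cO(\sqrt K)$. By Markov's inequality and a union bound,
\[
\PP\Big(\max_{k\le K}\frac{nk}K|b(\alpha_k)|>\frac12\Big)\le K\Big(\frac{2nW}K\Big)^4=\cO(1/K).
\]

\textbf{The gap}. We have $\pi_k(a)\propto\exp(a\ell_k)$, where by Lemma~\ref{lem:lin}
\[
\ell_k=\frac k{2\sqrt K}\{F_{\alpha_k}(1)-F_{\alpha_k}(-1)\}=\frac{nk}K\{\inner vw+b(\alpha_k)\}+o(1).
\]
Now condition on $\cE$. For large $m$ and $N$, we have $\max_k|\ell_k|\le3$ with probability $1-\cO(1/K)$. On that event, for every $k\le K$,
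\[
\cL(\pi^*)-\cL(\pi_k)=2\kappa\,\pi_k(-1)\ge\frac{2n}{(1+\mathrm e^6)\sqrt K}\ge\frac G{\sqrt K}.
\]
It remains to bound the coefficients. Direct computation gives $\phi^*_{k+1}\le2$ and $(\psi_k^*)^2=\exp(-2\ell_k)$. Because $p/\rho$ is $\Lambda$-Lipschitz, $|\ell_k|\le2+8n\Lambda$ everywhere on $\cE$. Hence $\EE(\psi_k^*)^2\le\mathrm e^6+\cO(1/K)\le21^2$ for large $K$.
\end{proof}

\end{document}
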